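# Agnostic Learning of Thin Junction Trees via Graph Cuts, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thin junction trees support exact inference, but data rarely come from one. A learner should therefore compete with $\mathrm{OPT}_k$, the smallest Kullback–Leibler divergence from the data distribution to a junction tree of treewidth $k$. We determine how well this can be done in polynomial time, for every fixed $k\ge2$ and fixed alphabet, when the output is a polynomial-size junction tree on the $n$ observed variables. Assuming the randomized Exponential Time Hypothesis, the best approximation ratio is $n$, up to polylogarithmic factors.

For the upper bound, we replace the Bethe approximation with an entropy bound certified by minimum cuts in a graph of small variable sets. From samples of an arbitrary distribution, we learn a junction tree of treewidth $O(k\log n)$ with divergence $O(kn\log n)\cdot\mathrm{OPT}_k+\varepsilon$. For the lower bound, we show that far wider trees do not help. Unless NP = RP, ratio $n^{\alpha}$ is impossible at treewidth $n^{\beta}$ whenever $\alpha+3\beta<1$, already for $k=2$ and binary variables.

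## 1 Introduction

Exact inference in a junction tree (JT) takes time exponential only in its treewidth. This makes thin JTs a natural target for structure learning (Bach and Jordan [2002]). Fitting one means discarding some dependencies, and the Kullback–Leibler (KL) divergence measures how much was discarded.

Shahaf et al. [2009] proposed to minimize this loss by recursive graph cuts. They approximate the loss by a sum of pairwise mutual informations, and find each separator by rounding a linear program (LP). Their guarantee covers a single cut under this Bethe score, and they leave higher-order entropies to future work. Earlier, Srebro [2001] had raised the problem of approximating the divergence itself when the data distribution is almost thin.

In this paper, we ask what can be guaranteed for the whole tree under the true divergence. We let the learner use a larger treewidth than the benchmark, since treewidth $O(\log n)$ still allows exact inference in polynomial time. For the pairwise edge removal problem, extra width is very effective: it permits an $O(\log n\log\log n)$ approximation (Bansal et al. [2017]). We show that the true divergence behaves differently, because one dependency can have several alternative explanations, and choosing among them is hard.

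Our contributions are:

- A graph cut formulation of separator finding that controls the true conditional mutual information (Sections 3 and 4).
- For fixed $k$ and alphabet, a polynomial-time learner with treewidth $O(k\log n)$ and ratio $O(kn\log n)$, with no assumption on the distribution (Theorem 5.3).
- Nearly matching lower bounds for JTs without hidden variables, for every $k\ge2$ (Theorem 6.4). Unless NP = RP, ratio $n^\alpha$ at treewidth $n^\beta$ is impossible for $\alpha+3\beta<1$. Under the randomized Exponential Time Hypothesis (ETH), polylogarithmic treewidth forces ratio $n/\mathrm{polylog}\,n$.

## 2 Junction Trees and Their Divergence

Let $V$ be a set of $n$ variables over a finite alphabet $\Sigma$, and let $X\sim P$ be their random values. We write $H(A)$ and $I(A;B\mid S)$ for entropies and mutual informations of sets of variables under $P$, in nats. Throughout, $k$ and $\Sigma$ are fixed.

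**Definition 2.1 (Junction tree)** *A JT is a tree whose nodes, called cliques, are subsets of $V$, such that the cliques containing any given variable form a nonempty subtree. Empty and repeated cliques are allowed. A $k$-JT has treewidth at most $k$, that is, cliques of size at most $k+1$. Its Markov graph joins every two variables that share a clique.*

The *divergence* of a JT $\mathcal T$ is the minimum of $\mathrm{KL}(P\|Q)$ over distributions $Q$ that factorize over its cliques. It has the standard form

$$\mathrm{div}(\mathcal T)=\sum_{\text{cliques }C}H(C)-\sum_{\text{edges }CC'}H(C\cap C')-H(V).$$

Let $\mathrm{OPT}_k$ be the least divergence of a $k$-JT.

**Definition 2.2 (Agnostic learning with ratio $R$)**
*Input: independent samples from an arbitrary $P$, and $\varepsilon\in(0,1)$.*
*Goal: in time $\mathrm{poly}(n,1/\varepsilon)$, output a JT and a distribution $Q$ factorizing over it, such that $\mathrm{KL}(P\|Q)\le R\cdot\mathrm{OPT}_k+\varepsilon$ with probability at least $2/3$.*

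It is convenient to direct a JT. Root it at a clique $S$, list the cliques with parents before children, and list the variables by first appearance. Let $\mathrm{pa}(u)$ be the variables that precede $u$ in the first clique containing $u$.

**Claim 2.3** *(a) $\sum_{u\notin S}H(u\mid\mathrm{pa}(u))=H(V\mid S)+\mathrm{div}(\mathcal T)$. (b) If $r$ is the last variable of $\mathrm{pa}(u)$, then $\mathrm{pa}(u)\subseteq\mathrm{pa}(r)\cup\{r\}$.*

**Proof:** The variables that first appear in a clique $C$ with parent $C'$ contribute $H(C)-H(C\cap C')$, which gives (a). For (b), take $v\in\mathrm{pa}(u)\setminus\{r\}$. The first cliques of $v$, $r$ and $u$ lie on a path from the root, in this order. The first and third contain $v$, so the second does too. ∎

We can always take $S=\emptyset$ by attaching an empty root. We also use three standard facts. For the first two, see Robertson and Seymour [1986]. The third follows from the chain rule.

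- **(Balance)** For every JT and every $U\subseteq V$, there is a clique whose removal from the Markov graph leaves components with at most $|U|/2$ variables of $U$ each.
- **(Sparsity)** If a graph has treewidth at most $K$, each of its minors on $m$ vertices has at most $Km$ edges.
- **(Monotonicity)** Let $A,B,S$ partition $V$. If $A'\subseteq A$, $B'\subseteq B$ and $Z\supseteq S$ are disjoint, then $I(A';B'\mid Z)\le I(A;B\mid S)$.

## 3 Bounding Entropy with Graph Cuts

The quality of a separator depends on entropies of large sets, which cannot be read off a polynomial sample. We bound them by sums of local conditional entropies. The coefficients of these sums are capacities in a directed graph.

**Definition 3.1 (Subset graph)** *The nodes are the subsets of $V$ of size at most $k+1$. For $|T|\le k$ and $r\notin T$, an add arc $(r,T)$ leads from $T$ to $T\cup\{r\}$, and a drop arc leads back. Drop arcs have infinite capacity. Given capacities $x\ge0$ on the add arcs and $u\notin S$, let $\mathrm{cut}_x(S,u)$ be the minimum capacity of a directed cut separating node $S$ from node $\{u\}$.*

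By the max-flow min-cut theorem, a lower bound on $\mathrm{cut}_x(S,u)$ can be imposed by polynomially many linear constraints. Junction trees satisfy such bounds.

**Claim 3.2** *Root a $k$-JT at $S$, and let $A$ be a union of components of its Markov graph with $S$ removed. Let $x$ be the indicator of the arcs $(u,\mathrm{pa}(u))$, $u\in A$. Then $\mathrm{cut}_x(S,u)\ge1$ for all $u\in A$.*

**Proof:** We show by induction along the variable order that $\mathrm{pa}(u)$ is reachable from $S$ by arcs of capacity at least 1. Adding $u$ and dropping the other variables then reaches $\{u\}$.

If $\mathrm{pa}(u)\subseteq S$, drop arcs suffice. Otherwise the last variable $r$ of $\mathrm{pa}(u)$ is outside $S$. It is adjacent to $u$, so $r\in A$. By induction we reach $\mathrm{pa}(r)\cup\{r\}$, and by Claim 2.3(b) we can drop to $\mathrm{pa}(u)$. ∎

Conversely, large cuts certify information inequalities.

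**Claim 3.3** *Let $J\ge0$ be a function on the nodes that is nondecreasing under inclusion, with $J(S)=0$. Then*

$$\sum_{(r,T)}x(r,T)\,\big[J(T\cup\{r\})-J(T)\big]\ \ge\ \mathrm{cut}_x(S,u)\cdot J(\{u\}).$$

**Proof:** For $0\le\theta<J(\{u\})$, the set $\{T:J(T)\le\theta\}$ contains $S$ and not $\{u\}$, and no drop arc leaves it. So the add arcs leaving it have total capacity at least $\mathrm{cut}_x(S,u)$. The arc $(r,T)$ leaves it only when $J(T)\le\theta<J(T\cup\{r\})$. Integrate over $\theta$. ∎

### 3.1 Arc Weights

Let $\eta\in(0,1)$ be an inverse-polynomial accuracy, fixed in Section 5.2. To estimate a marginal of $P$ with $M$ entries, take empirical frequencies accurate to $\eta/M$, add $\eta/M$ to each, and divide by $1+\eta$. The resulting *smoothed table* is entrywise at least $1/(1+\eta)$ times the true marginal. So its KL error is at most $\eta$, and by the chain rule the same holds for its conditionals. Its entries are at least $\eta/(2M)$.

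For each add arc, let $q(X_r\mid X_T)$ be the conditional of the smoothed table on $T\cup\{r\}$. Estimate its expected log loss to within $\eta$ on fresh samples, and add $\eta$. This gives weights $w$ with

$$H(r\mid T)\ \le\ \mathbb E\,[-\ln q(X_r\mid X_T)]\ \le\ w(r,T)\ \le\ H(r\mid T)+3\eta. \tag{1}$$

By Hoeffding's inequality, polynomially many samples make all estimates in this paper accurate with probability at least $2/3$. We assume from now on that they are, and put

$$\Delta=\mathrm{OPT}_k+(3n+2)\eta .$$

The algorithm does not need to know $\Delta$.

### 3.2 Entropies of Large Sets

To compare candidate cuts, we will need the following estimator.

**Proposition 3.4** *From polynomially many samples we can construct a polynomial-time computable function $\hat H$ such that $|\hat H(A)-H(A)|\le\Delta$ for every $A\subseteq V$.*

**Proof:** Minimize $w\cdot x$ subject to $0\le x\le1$ and $\mathrm{cut}_x(\emptyset,u)\ge1$ for all $u$. By Claims 2.3(a) and 3.2 and by (1), the solution satisfies

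$$w\cdot x\le H(V)+\mathrm{OPT}_k+3n\eta. \tag{2}$$

A family of *pseudomarginals* $\mu$ consists of a distribution $\mu_T$ on $\Sigma^T$ for each node $T$, consistent under marginalization. Define

$$\Psi(\mu)=\sum_{(r,T)}x(r,T)\Big[H(\mu_{T\cup\{r\}})-H(\mu_T)+\mathbb E_{\mu_{T\cup\{r\}}}\ln q(X_r\mid X_T)\Big].$$

Each bracket is minus a conditional KL divergence, so $\Psi\le0$. For an assignment $\omega_A\in\Sigma^A$, let $\Phi(\omega_A)$ be the maximum of $\Psi$ over pseudomarginals in which $\mu_{\{u\}}$ is the point mass at $\omega_u$ for each $u\in A$.

*Clamping.* We claim that for $u\notin A$,

$$\sum_{a\in\Sigma}e^{\Phi(\omega_A,\,u=a)}\le e^{\Phi(\omega_A)}. \tag{3}$$

Let $\mu^a$ attain $\Phi_a=\Phi(\omega_A,u=a)$. Let $\pi$ be the distribution with $\pi_a\propto e^{\Phi_a}$, and put $\mu=\sum_a\pi_a\mu^a$, which is feasible for $\omega_A$. The function

$$J(T)=H(\mu_T)-\sum_a\pi_aH(\mu^a_T)$$

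is the mutual information between the mixture index and the values on $T$. By consistency and data processing it is nondecreasing. Also $J(\emptyset)=0$ and $J(\{u\})=H(\pi)$. The terms of $\Psi$ involving $q$ are linear in $\mu$, so Claim 3.3 gives

$$\Psi(\mu)\ge\sum_a\pi_a\Phi_a+H(\pi)=\ln\sum_ae^{\Phi_a}.$$

This proves (3).

*Accuracy.* Let $h(A)=\mathbb E[-\Phi(X_A)]$. By repeated use of (3), $e^{\Phi(\omega_A)}$ sums to at most 1 over $\omega_A$. Likewise, $e^{\Phi(\omega_V)-\Phi(\omega_A)}$ sums to at most 1 over the completions $\omega_V$ of any $\omega_A$. Gibbs' inequality therefore gives

$$h(A)\ge H(A),\qquad h(V)-h(A)\ge H(V)-H(A).$$

When $A=V$, all the $\mu_T$ are point masses, so $h(V)\le w\cdot x$ by (1). With (2), we obtain

$$H(A)\le h(A)\le H(A)+\mathrm{OPT}_k+3n\eta .$$

*Computation.* The nonlinear part of $\Psi$ is a nonnegative combination of polynomially many terms $a\ln(b/a)$, where $0\le a\le b\le1$ are linear in $\mu$. For every $t\ge1$,

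$$a\ln(b/a)\le b/t+a(\ln t-1).$$

Let $t$ range over $1,1+\xi,\dots,1/\xi$, where $1/\xi$ is an integer. The smallest right side exceeds the left side by at most $\xi$: take the first $t\ge b/a$, or the last $t$ if there is none. Hence an LP of polynomial size computes $\Phi$ to within $\eta$.

Finally, point masses are feasible, so $|\Phi|$ is polynomially bounded. Let $\hat H(A)$ be the average of the computed values of $-\Phi(X_A)$ over a fresh sample. A polynomial sample makes the sampling error at most $\eta$ for all $2^n$ sets at once. ∎

## 4 Finding a Low-Information Separator

**Definition 4.1 (Cut)** *A cut $(A,B\mid S)$ is a partition of $V$ into three possibly empty sets with $|S|\le k+1$. Its cost is $I(A;B\mid S)$.*

Given a set $U$ with $|U|>k+1$, we want one separator $S$ and cheap cuts along it that break $U$ into small pieces. Only the balance requirement refers to $U$. The cuts always partition all of $V$, which will be essential in Section 5.

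### 4.1 A Linear Program

Fix a candidate separator $S$ and a variable $a\in U\setminus S$. Let $z_u$ indicate that $u\in A$. Each side of the cut buys its own capacities, $x$ for $A$ and $x'$ for $B$:

$$
\begin{aligned}
\min\quad & w\cdot x+w\cdot x'\\
\text{s.t.}\quad & \mathrm{cut}_x(S,u)\ge z_u,\qquad \mathrm{cut}_{x'}(S,u)\ge1-z_u &&(u\in V\setminus S)\\
& z_a=1,\qquad \textstyle\sum_{u\in U\setminus S}z_u\le|U|/2\\
& 0\le z\le1,\qquad x,x'\ge0 .
\end{aligned}
$$

Call this program $\mathrm{LP}(U,S,a)$. It is feasible, for example with $z$ the indicator of $a$ and all capacities equal to 1.

### 4.2 Rounding

For a threshold $\rho\in[0,1)$, let $A_\rho=\{u\notin S:z_u>\rho\}$ and $B_\rho=\{u\notin S:z_u\le\rho\}$.

**Proposition 4.2** *Every feasible solution satisfies*

$$\int_0^1I(A_\rho;B_\rho\mid S)\,d\rho\ \le\ w\cdot x+w\cdot x'-H(V\mid S).$$

**Proof:** Order $V\setminus S$ as $u_1,u_2,\dots$ by decreasing $z$, and let $Z_i=S\cup\{u_1,\dots,u_{i-1}\}$. Apply Claim 3.3 to $u_i$ and $J_i(T)=I(T;u_i\mid Z_i)$, and sum over $i$. The chain rule gives $\sum_iJ_i(T)=H(T\mid S)$, so

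$$\sum_{(r,T)}x(r,T)\,H(r\mid T\cup S)\ \ge\ \sum_iz_{u_i}H(u_i\mid Z_i)\ =\ \int_0^1H(A_\rho\mid S)\,d\rho .$$

By (1), the left side is at most $w\cdot x$. The same argument in the reverse order gives $w\cdot x'\ge\int_0^1H(B_\rho\mid S)\,d\rho$. Add the two inequalities and subtract $H(V\mid S)$. ∎

There are at most $n$ distinct threshold cuts. We choose among them using

$$\hat I(A;B\mid S)=\hat H(A\cup S)+\hat H(B\cup S)-\hat H(S)-\hat H(V),$$

which is within $4\Delta$ of the true cost.

---

**Algorithm 1:** $findCuts(U)$

1. For every $S\subseteq V$ with $|S|\le k+1$ and every $a\in U\setminus S$, solve $\mathrm{LP}(U,S,a)$. Among the thresholds $\rho\in[3/4,1)$, keep the cut with the smallest $\hat I$.
2. Score each $S$ by the largest $\hat I$ among its kept cuts.
3. Return the $S$ of smallest score, with its cuts $(A_a,B_a\mid S)$, $a\in U\setminus S$.

---

**Proposition 4.3** *Every returned cut satisfies $a\in A_a$, $|A_a\cap U|\le\frac23|U|$ and $I(A_a;B_a\mid S)\le12\Delta$.*

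**Proof:** The first property holds because $z_a=1$. The second holds because every variable of $A_a$ has $z_u>3/4$.

For the third, take an optimal $k$-JT and root it at the clique $S^*$ given by (Balance). For $a\in U\setminus S^*$, let $z$ indicate the component of $a$ in the Markov graph with $S^*$ removed. Apply Claim 3.2 to this component and to the union of the others. This gives a feasible solution of $\mathrm{LP}(U,S^*,a)$. By Claim 2.3(a) and (1), its value is at most $H(V\mid S^*)+\Delta$.

By Proposition 4.2, the optimal LP solution has a threshold in $[3/4,1)$ of cost at most $4\Delta$. So $S^*$ has score at most $8\Delta$. The returned separator scores no more, and hence its cuts cost at most $12\Delta$. ∎

## 5 Building the Tree Recursively

We now apply Algorithm 1 recursively. A difficulty is that the separator chosen for $U$ may contain variables that were already sent to another branch. Putting them in the current clique would violate the running intersection property. We leave them out, and then bound the damage.

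---

**Algorithm 2:** $buildJT(U,\mathrm{anc}(U))$, first called with $(V,\emptyset)$

1. If $|U|\le k+1$, set $S_U=U$, create the clique $C_U=\mathrm{anc}(U)\cup U$, and return.
2. Call $findCuts(U)$ to obtain $S_U$ and cuts $(A_1,B_1\mid S_U),(A_2,B_2\mid S_U),\dots$
3. Create the clique $C_U=\mathrm{anc}(U)\cup(S_U\cap U)$.
4. For each nonempty $U_i=(A_i\cap U)\setminus\bigcup_{j<i}A_j$, call $buildJT(U_i,C_U)$ and join $C_{U_i}$ to $C_U$.

---

The children $U_i$ partition $U\setminus S_U$. Each variable enters at one clique and stays in all cliques below it, so the output is a JT. By Proposition 4.3, there are at most $1+\log_{3/2}n$ levels. Thus the separators on any path from the root contain at most

$$W=(k+1)(1+\log_{3/2}n)$$

variables in total, and every clique has size at most $W$.

### 5.1 Bounding the Divergence

Write $U_{>i}$ for the union of the children after $U_i$. Since $U_i\subseteq A_i$ and $U_{>i}\subseteq B_i$, (Monotonicity) gives

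$$I(Y;Y'\mid Z)\le12\Delta\quad\text{for all disjoint } Y\subseteq U_i,\ \ Y'\subseteq U_{>i},\ \ Z\supseteq S_U. \tag{4}$$

Here $Z$ may contain arbitrary variables outside $U$, because our cuts partition all of $V$. This makes errors add along the recursion instead of multiplying.

**Claim 5.1** *Let $U$ be a set in the recursion, and let $F$ be disjoint from $U\cup\mathrm{anc}(U)$. Suppose that $F\cup\mathrm{anc}(U)$ contains the separators of all proper ancestors of $U$. Then $I(U;F\mid\mathrm{anc}(U))\le12\Delta\,|F|$.*

**Proof:** We use induction on depth. At the root, $F$ is empty. Otherwise let $U'$ be the parent of $U$, and split $F$ into $F_1=F\setminus U'$ and $F_2=F\cap U'$. With $Z=\mathrm{anc}(U)\cup F_1$,

$$I(U;F\mid\mathrm{anc}(U))=I(U;F_1\mid\mathrm{anc}(U))+I(U;F_2\mid Z).$$

Both $U$ and $\mathrm{anc}(U)\setminus\mathrm{anc}(U')$ lie in $U'$, so the first term is at most $I(U';F_1\mid\mathrm{anc}(U'))$. The separators above $U'$ are disjoint from $U'$, and therefore lie in $F_1\cup\mathrm{anc}(U')$. By induction, the first term is at most $12\Delta|F_1|$.

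For the second term, note that $Z\supseteq S_{U'}$ and that $F_2$ lies in siblings of $U$. Let $Y_1,\dots,Y_t$ consist of $U$ and the nonempty intersections of $F_2$ with these siblings, in the order of the children of $U'$. Then $t\le|F_2|+1$. By subadditivity of entropy and (4),

$$I(U;F_2\mid Z)\le\sum_jH(Y_j\mid Z)-H(U\cup F_2\mid Z)=\sum_{j<t}I(Y_j;Y_{>j}\mid Z)\le12\Delta|F_2|.\qquad∎$$

**Proposition 5.2** *The output of Algorithm 2 has divergence at most $12n(W+1)\Delta$.*

**Proof:** For every $U$ in the recursion, the chain rule gives

$$H(C_U\mid\mathrm{anc}(U))+\sum_iH(U_i\mid C_U)-H(U\mid\mathrm{anc}(U))=\sum_iI(U_i;U_{>i}\mid C_U).$$

Summed over $U$, the left sides telescope to the divergence. On the right, the term of each last child vanishes. The recursion tree has at most $n$ leaves, so fewer than $n$ terms remain.

Fix one term. Let $F$ be the union of the separators of $U$ and its ancestors, with $U\cup\mathrm{anc}(U)$ removed. Then $|F|\le W$ and $S_U\subseteq C_U\cup F$. By (4) and Claim 5.1,

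$$
\begin{aligned}
I(U_i;U_{>i}\mid C_U)&\le I(U_i;F\mid C_U)+I(U_i;U_{>i}\mid C_U\cup F)\\
&\le I(U;F\mid\mathrm{anc}(U))+12\Delta\ \le\ 12(W+1)\Delta .\qquad∎
\end{aligned}
$$

### 5.2 Parameters and Running Time

**Theorem 5.3** *Fix $k\ge1$ and $\Sigma$. There is an algorithm that, for every $P$ on $\Sigma^n$, uses $\mathrm{poly}(n,1/\varepsilon)$ samples and time, and outputs a JT with cliques of size at most $W=O(k\log n)$ and a distribution $Q$ factorizing over it. With probability at least $2/3$,*

$$\mathrm{KL}(P\|Q)\le12n(W+1)\cdot\mathrm{OPT}_k+\varepsilon .$$

**Proof:** Run Algorithm 2. From fresh samples, estimate a smoothed table for each clique $C_U$. Let $Q$ be the product of their conditionals of $S_U\cap U$ given $\mathrm{anc}(U)$. At most $n$ of these factors are nontrivial, so $\mathrm{KL}(P\|Q)$ exceeds the divergence of the tree by at most $n\eta$. The bound follows from Proposition 5.2 with

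$$\eta=\frac{\varepsilon}{12n(W+1)(3n+2)+n}.$$

There are $O(n\log n)$ recursive calls, each solving polynomially many LPs of polynomial size. A clique table has at most $|\Sigma|^W=n^{O(k\log|\Sigma|)}$ entries. ∎

In particular, exact inference in the learned model takes polynomial time.

## 6 A Nearly Matching Lower Bound

The ratio in Theorem 5.3 is large, and the theorem is informative only when $\mathrm{OPT}_k$ is well below 1. We now show that, under standard complexity assumptions, no efficient learner of JTs does much better.

The idea is to create large groups of weak sensors. Each group reports one rare event, which can be read off any of several pairs of variables. A JT that keeps none of these pairs in a clique pays once for every sensor in the group. Keeping a pair for nearly every group amounts to satisfying a formula.

### 6.1 The Construction

Feige [1998, Proposition 2.1.2] shows the following for some constant $\gamma_0>0$. Consider formulas with three distinct variables per clause and five clauses per variable. It is NP-hard to distinguish the satisfiable ones from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

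Replace the five occurrences of each variable by five new variables, linked by a cycle of implications. The number of clauses quadruples, and each literal now occurs at most twice. An assignment violating $t$ new clauses yields one violating at most $5t$ original clauses. So the problem remains NP-hard with gap $\gamma=\gamma_0/20$. We call its negative instances *far*.

Let $\varphi$ be such a formula, with $s$ clauses and hence at most $3s$ variables. Let $K\ge2$ be the treewidth allowed to the learner, and put

$$L=\lceil192K/\gamma\rceil,\qquad N=sL^2,\qquad\tau=\frac1{2K}.$$

Take any sufficiently large $n\ge12N$ and any scale $\lambda\in[1/n,1]$. We define $n$ binary variables.

- For each formula variable $y$ and $i,j\in[L]$, there is a *cell* $(y,i,j)$.
- For each occurrence of $y$ in a clause $c$ and each $i\in[L]$, there is a *hub* $[c,y,i]$.
- A *task* is a triple $g=(c,i,j)$, so there are $N$ tasks. Each task has $\lfloor n/(2N)\rfloor\ge n/(4N)$ private variables, its *sensors*.

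The task $(c,i,j)$ has one *key* for each variable $y$ of $c$. The key is the pair $\{(y,i,j),[c,y,i]\}$ if $y$ occurs positively in $c$, and $\{(y,i,j),[c,y,j]\}$ otherwise. Let $R(g)$ be the union of the keys of $g$, so $|R(g)|\le6$. The hub of a key identifies $c$, and its cell identifies $(i,j)$. Therefore no key of $g$ is contained in $R(g')$ for $g'\ne g$.

There are at most $6N\le n/2$ cells and hubs. We pad to exactly $n$ variables with constant zeros.

Let $p$ be a power of two with

$$\frac{\lambda}{2000N\ln n}\le p\le\frac{\lambda}{1000N\ln n}.$$

To sample from $P$, draw a *type* $\Theta$. Each task $g$ has the following types, each of probability $p$:

- One *signal*. It sets $R(g)$ to 1, and sets each sensor of $g$ to 1 independently with probability $\tau$.
- One *decoy* for every subset of $R(g)$ that contains no key of $g$. It sets that subset to 1.

All other variables are 0. There are at most $1+3^3=28$ types per task. The remaining probability goes to one more type, which sets everything to 0.

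Thus $P$ is an explicit mixture of product distributions, and can be sampled in time $\mathrm{poly}(n)$. For large $n$ we have $p\ge n^{-3}$, so

$$168Np\ln(e/p)\le\lambda. \tag{5}$$

### 6.2 Satisfiable Formulas

**Claim 6.1** *If $\varphi$ is satisfiable, then $\mathrm{OPT}_2\le\lambda$.*

**Proof:** Fix a satisfying assignment. If $y$ is true, then for each $i$ we form a path of $L$ cliques. The $j$-th consists of the cell $(y,i,j)$ and the at most two hubs $[c,y,i]$ of positive occurrences of $y$. If $y$ is false, we do the same with negative occurrences and with the roles of $i$ and $j$ exchanged. Different paths share no variables.

Every task now has a key inside a clique. For each of its sensors, attach a new clique consisting of this key and the sensor. Give each remaining variable its own clique, and join the trees arbitrarily. The result is a 2-JT.

Let $Q$ give the cells and hubs their true marginals independently, and give each sensor its true conditional given the chosen key. A key of $g$ is all ones exactly when $\Theta$ is the signal of $g$. So $H(v\mid\text{key})=H(v\mid\Theta)$ for each sensor $v$. The sensors are independent given $\Theta$, which gives $H(V)\ge\sum_{\text{sensors }v}H(v\mid\Theta)$. Hence $\mathrm{KL}(P\|Q)$ is at most the sum of the entropies of the cells and hubs.

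Each such variable $u$ equals 1 with some probability $\pi_u\ge p$, so $H(u)\le\pi_u\ln(e/p)$. Since $\sum_u\pi_u\le6\cdot28Np$, the claim follows from (5). ∎

### 6.3 Far Formulas

A JT *misses* a task if none of its cliques contains a key of that task.

**Claim 6.2** *If $\varphi$ is far, every $K$-JT misses at least $\gamma N/2$ tasks.*

**Proof:** Call the cell $(y,i,j)$ *positive* if it shares a clique with a hub $[c,y,i]$ of a positive occurrence. Call it *negative* if it shares a clique with a hub $[c',y,j]$ of a negative occurrence. Call it *split* if it is both.

Fix $y$, $c$ and $c'$. Each cell split through these two occurrences gives a path of length two from $[c,y,i]$ to $[c',y,j]$ in the Markov graph. Different cells give different pairs of endpoints. Contracting one edge of each path yields a minor on $2L$ hubs, with one edge per cell. By (Sparsity), there are at most $2LK$ such cells.

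There are at most $12s$ choices of $(y,c,c')$, and each cell belongs to at most four tasks. So at most $96sLK\le\gamma N/2$ tasks contain a split cell.

For each $(i,j)$, set $y$ to true exactly when $(y,i,j)$ is positive. If the task $(c,i,j)$ is not missed and contains no split cell, this assignment satisfies $c$. Each of the $L^2$ assignments violates at least $\gamma s$ clauses. So at least $\gamma N-\gamma N/2$ tasks are missed. ∎

**Claim 6.3** *There is an absolute constant $c_0>0$ such that, for any $\varphi$, every $K$-JT $\mathcal T$ that misses at least $\gamma N/2$ tasks satisfies*

$$\mathrm{div}(\mathcal T)\ge\lambda\Big(\frac{c_0\,n}{sK^3\ln n}-1\Big).$$

**Proof:** Root $\mathcal T$ at an empty clique. The type determines every variable except the sensors, so $H(V)\le H(\Theta)+\sum_{\text{sensors }v}H(v\mid\Theta)$. By (5), $H(\Theta)\le28Np\ln(e/p)\le\lambda$. Claim 2.3(a) now gives

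$$\mathrm{div}(\mathcal T)\ge\sum_{\text{sensors }v}\big[H(v\mid\mathrm{pa}(v))-H(v\mid\Theta)\big]-\lambda. \tag{6}$$

Let $v$ be a sensor of $g$, and let $Y$ indicate that $\Theta$ is the signal of $g$. Given $Y$, the sensor is independent of $\Theta$ and of all other variables. So its term in (6) equals $I(v;Y\mid\mathrm{pa}(v))\ge0$.

Suppose that $g$ is missed. Let $E$ be the event that the parents of $v$ in $R(g)$ are 1 and its other parents are 0. There are at most $K$ parents, so

$$p/2\le p(1-\tau)^K\le\Pr[E,\,Y=1]\le p.$$

The parents lie in a clique, so $\mathrm{pa}(v)\cap R(g)$ contains no key of $g$. Its decoy produces $E$, which shows that $\Pr[E,\,Y=0]\ge p$. Therefore $\theta=\Pr[Y=1\mid E]\le1/2$.

Given $E$, the sensor is Bernoulli$(\theta\tau)$. Given $E$ and $Y=1$, it is Bernoulli$(\tau)$. Using $a\ln(a/b)\ge a-b$ for the outcome 0,

$$\mathrm{KL}\big(\mathrm{Ber}(\tau)\,\|\,\mathrm{Ber}(\theta\tau)\big)\ge\tau\Big(\ln\frac1\theta-1+\theta\Big)\ge\tau\Big(\ln2-\frac12\Big)\ge\frac\tau6 .$$

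Conditional mutual information is an average of such divergences, so

$$I(v;Y\mid\mathrm{pa}(v))\ge\frac p2\cdot\frac\tau6=\frac{p}{24K}.$$

The missed tasks have at least $\gamma n/8$ sensors in total. By (6), $\mathrm{div}(\mathcal T)\ge\gamma np/(192K)-\lambda$. Substitute $p\ge\lambda/(2000N\ln n)$ and $N=O(sK^2)$. ∎

### 6.4 Hardness of Learning

**Theorem 6.4** *Fix $0\le\sigma\le1$ and let $\lambda=n^{-\sigma}$. Consider randomized polynomial-time algorithms that receive samples from a distribution on $\{0,1\}^n$ with $\mathrm{OPT}_2\le\lambda$. They must output, with probability at least $2/3$, a JT on these variables of treewidth at most $K$ and divergence at most $R\lambda$.*

*(a) Let $\alpha,\beta>0$ satisfy $\alpha+3\beta<1$. Unless NP = RP, no such algorithm exists for $K=n^\beta$ and $R=n^\alpha$.*

*(b) Assume the randomized ETH. For every $b\ge1$ there is $b'$ such that no such algorithm exists for $K=(\ln n)^b$ and $R=n/(\ln n)^{b'}$.*

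**Proof:** Round $K$ down to an integer. Given $\varphi$, we will choose $n\ge12N$ such that

$$\frac{c_0\,n}{sK^3\ln n}>R+1. \tag{7}$$

Run the algorithm on samples from $P$, stopping it at its time bound. Accept if it returns a $K$-JT that misses fewer than $\gamma N/2$ tasks, which is checkable in polynomial time. By Claim 6.2, a far formula is never accepted. By Claims 6.1 and 6.3 and by (7), a satisfiable formula is accepted with probability at least $2/3$.

For (a), take $n=s^{\lceil2/(1-\alpha-3\beta)\rceil}$. Both requirements on $n$ hold for large $s$, and the test takes time $\mathrm{poly}(s)$. Hence NP = RP.

For (b), start from a 3SAT instance with $m$ clauses. Reduce it to $\varphi$ with $s=m^{O(1)}$, and take $n=2^{\lceil\sqrt m\rceil}$. Then $sK^3\ln n$ is polylogarithmic in $n$, so both requirements hold for a suitable $b'$ and large $m$. The test decides 3SAT in randomized time $2^{O(\sqrt m)}$. The randomized ETH rules out time $2^{o(m)}$, by the sparsification lemma of Impagliazzo et al. [2001]. ∎

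A learner in the sense of Definition 2.2 can be run with $\varepsilon=\lambda$, and $\mathrm{OPT}_k\le\mathrm{OPT}_2$ for $k\ge2$. So these bounds apply to agnostic learning for every $k\ge2$. A JT with polynomial-size tables has treewidth $O(\log n)$. Under the randomized ETH, the ratio of Theorem 5.3 is therefore optimal for such JTs up to polylogarithmic factors.

## 7 Relation to prior work

For $k=1$, the algorithm of Chow and Liu [1968] achieves ratio 1; see Bhattacharyya et al. [2021] for its sample complexity. For $k\ge2$, exact optimization is NP-hard (Srebro [2001]). Karger and Srebro [2001] approximate the likelihood gain over the independent model, which gives no multiplicative bound on the divergence. Dasgupta [1999] also reduces from bounded-occurrence satisfiability, to prove constant-factor hardness for the log loss of polytrees.

The closest algorithms to ours search for approximate conditional independences. Narasimhan and Bilmes [2004] treat exactly thin distributions by submodular minimization, which queries entropies of large sets. Chechetka and Guestrin [2008] use only small sets and keep treewidth $k$. They need a strong connectivity assumption, and their divergence bound is of order $n^2$ times the error of the worst separator in the benchmark. Theorem 5.3 needs no assumption, but uses treewidth $O(k\log n)$. Bhattacharyya et al. [2024] obtain ratio 1 for Bayesian networks of bounded in-degree when a chordal skeleton is given. Kumar and Bach [2013] study a convex relaxation of JT structure.

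Our plan of rounding a separator LP at a threshold and recursing follows Shahaf et al. [2009]. Their algorithm is polynomial in both $n$ and $k$, and ours is not. Stacking balanced separators to obtain logarithmic width is classical (Bodlaender et al. [1995]). The constraints in Section 3 are the cut relaxation of directed Steiner tree (Wong [1984]), applied to the subset graph. The integrals in Proposition 4.2 are Lovász extensions (Lovász [1983]).

The function $\Phi$ is modeled on the variational bounds of Wainwright et al. [2005] and Globerson and Jaakkola [2007]. Inequality (3) adapts the clamping argument of Weller and Domke [2016] from mixtures of trees to capacities that need only satisfy cut constraints.

## 8 Conclusions and Future Work

We have shown that recursive graph cuts can control the true divergence of a junction tree. For fixed $k$ and alphabet, they give ratio $O(kn\log n)$ at treewidth $O(k\log n)$, for every distribution. For $k\ge2$ and under the randomized ETH, no polynomial-time method that outputs a polynomial-size JT on the observed variables improves this ratio by more than polylogarithmic factors. This includes methods based on higher-order scores or hyperedge cuts.

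The lower bound does not apply to models with hidden variables: our hard distributions become tractable once their type is added as a latent variable. Whether latent junction trees or arithmetic circuits allow a polylogarithmic ratio on all distributions is not settled here. We also leave open the exact tradeoff between ratio and polynomial treewidth.
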